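# Globally Optimal Bayesian Coreset Weights via Sequential Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset is useful only if its weights can be found without first sampling the full posterior. Good weights on a uniform subsample are known to exist in many models. Guarantees for finding them, however, rest on an exact or nearly exact coreset and on a nondegeneracy condition that fails even for a two-point prior. We give a black-box algorithm that attains the globally optimal forward KL divergence, up to any prescribed additive error and any prescribed clipping of the log density ratio. The guarantee holds on average over data drawn from the model. It needs no smoothness, concavity or unimodality, and the parameter space is arbitrary. Under a local moment condition on likelihood ratios, if coresets of bounded Rényi error exist as the data accumulate, the numbers of coreset draws and data passes are polynomial in the coreset size, the mutual information and $\log N$. For smooth identifiable likelihoods we verify all hypotheses, for every prior. Exponential lower bounds show that neither the averaging nor the intermediate coresets can be dispensed with.

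## 1 Introduction

Markov chain Monte Carlo on $N$ observations typically visits all of them at every step. A Bayesian coreset [2] replaces the data by $M\ll N$ weighted points, after which each step is cheap. The prevailing construction draws the points uniformly and then tunes their weights [1, 4, 5]. The tuning may sample from coreset posteriors and evaluate log-likelihoods [3], but it may not call a sampler for the full posterior.

Much is known about when good weights *exist*. Naik, Rousseau and Campbell [1] treat exponential families and strongly log-concave models. Campbell [6] gives bounds that allow multimodal, unidentifiable and heavy-tailed posteriors. Related results concern random convex hulls and positive quadrature [9, 10].

Far less is known about *finding* the weights. The quasi-Newton theorem of [1] assumes exact covariances, a uniform lower bound on their positive eigenvalues, and a global residual bound that is verified only for exact coresets. The analyses of Coreset MCMC [7, 8] also assume an exact coreset and uniform nondegeneracy. The bounds of [6] concern the exact minimizer, and its experiments fit the weights with draws from the full posterior. The difficulty is real: for a coin with two possible biases, the quasi-Newton method can return the wrong one about half the time, although an exact coreset exists (Proposition 5.1).

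We show that, for data drawn from the model, *if coresets exist along the data stream, then they can be found*. The algorithm reads the data in batches. At each stage it fits a coreset likelihood that lies above the current likelihood at a set of particles, and uses it to draw the next particles by rejection. Three facts drive the analysis.

1. An envelope with $M+1$ parameters that is valid at the particles is valid on most of the posterior, in any model.
2. The true parameter is itself a posterior draw at every stage. The mass missed by successive envelopes therefore adds up, and later data cannot amplify it on average.
3. The envelope can be optimized from coreset draws with no moment assumption, because Markov's inequality supplies exactly the one-sided estimate that a cutting plane needs.

The result is an oracle inequality with leading constant one (Theorem 4.1), at a cost nearly linear in $N$ (Corollary 4.4). To our knowledge it is the first finite-sample global guarantee for coreset weights that assumes neither exactness nor a covariance lower bound.

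Several ingredients are borrowed. Adding data in batches is the data tempering of Chopin [11]. Finite-sample analyses of such samplers assume Markov kernels that mix on the large-data posteriors [12], whereas we use no such kernels. Boyen and Koller [13] used the fact that conditioning does not increase approximation error on average. Learned envelopes go back to adaptive rejection sampling [14], and fitting to sampled constraints is the scenario approach [15]. The ellipsoid method was applied to exponential families with approximate oracles in [16], and we extract its output with the certificates of [17].

## 2 Bayesian coresets

Let $\Theta$ be a standard Borel space, $\pi_0$ a prior, and $p(x\mid\theta)>0$ a jointly measurable likelihood with laws $P_\theta$. Unless stated otherwise,

$$\theta^\star\sim\pi_0,\qquad x_1,\dots,x_N\mid\theta^\star\ \overset{\text{i.i.d.}}{\sim}\ P_{\theta^\star}.$$

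Probabilities refer to this experiment together with the randomness of the algorithm. Distributions on $\Theta$ are identified with their densities relative to $\pi_0$. The letters $C,c$ denote positive universal constants.

Write $f_i=\log p(x_i\mid\cdot)$ and $\ell_n=\sum_{i\le n}f_i$. The posterior after $n$ observations is $\mu_n=e^{\ell_n}/Z_n$, and the target is $\pi=\mu_N$. Let $I<\infty$ be an upper bound on the mutual information $\mathbb E\,\mathrm{KL}(\pi\|\pi_0)$. In smooth $D$-dimensional models it is of order $D\log N$.

By exchangeability, the uniform subsample may be taken to be the first $M\ge2$ points. With $g=(f_1,\dots,f_M)^T$, the coreset posteriors are

$$\pi_w=e^{w^Tg}/Z(w),\qquad w\in\mathcal W=[0,N]^M .$$

We assume that they are proper. As in [1], the algorithm may draw from any $\pi_w$ and evaluate any $f_i$ at a drawn point. Normalizing constants and gradients are unavailable. We treat the draws as exact and count them.

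The benchmark is $\mathrm{OPT}=\min_{w\in\mathcal W}\mathrm{KL}(\pi\|\pi_w)$. A KL divergence can be dominated by a set too improbable to be sampled, so we measure the output by

$$\mathrm{KL}_b(\pi\|q)=\int\min\{\log(\pi/q),\,b\}\,d\pi ,\qquad b\ge0 .$$

This increases to $\mathrm{KL}(\pi\|q)$ as $b\to\infty$. Pinsker's inequality, applied to $\pi$ and $(q+e^{-b}\pi)/(1+e^{-b})$, gives

$$\mathrm{TV}(\pi,q)^2\le2\left(\mathrm{KL}_b(\pi\|q)+e^{-b}\right).\tag{1}$$

We also use the Rényi divergences $D_2(P\|Q)=\log\int p^2/q$ and $D_{1/2}(P,Q)=-2\log\int\sqrt{pq}$.

## 3 Construction via sequential envelopes

### 3.1 Envelopes

Suppose we hold particles $\theta_1,\dots,\theta_S$ that represent $\mu_n$. For $1\le r\le S$, let $\Psi(w)$ be the average of the $r$ largest of the numbers $\ell_n(\theta_s)-w^Tg(\theta_s)$, and set

$$F(w)=\Psi(w)+\log Z(w)-\log Z_n .\tag{2}$$

Both $\Psi$ and $F$ are convex. Equivalently, $F(w)$ is the average of the $r$ largest values of $\log(\mu_n/\pi_w)$ at the particles.

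For $r=1$, the function $\exp(w^Tg+\Psi(w))$ dominates $e^{\ell_n}$ at every particle, and its mass is $e^{F(w)}Z_n$. Minimizing $F$ then gives the lightest envelope. For $r$ close to $S$, $F$ is a trimmed estimate of $\mathrm{KL}(\mu_n\|\pi_w)$.

### 3.2 Weight optimization

The subroutine $\mathrm{Fit}(n,r)$ runs $T$ steps of the central-cut ellipsoid method [18], starting from the ball circumscribed about $\mathcal W$. If the current centre $z_t$ lies outside $\mathcal W$, it cuts along a violated constraint. Otherwise the step is *productive*. It draws $\vartheta_1,\dots,\vartheta_m\sim\pi_{z_t}$, takes a subgradient $\Psi'(z_t)$, forms

$$a_t=\Psi'(z_t)+\frac1m\sum_{j=1}^m g(\vartheta_j),$$

and keeps the half-space $\{u:a_t^T(z_t-u)\ge0\}$. No cut is made if $a_t=0$.

The output is $\sum_t p_tz_t$, where the probability vector $p$ on the productive steps solves the linear program

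$$\min_p\ \max_{u\in\mathcal W}\ \sum_t p_t\,a_t^T(z_t-u).\tag{3}$$

The subroutine never evaluates $F$. It uses the full data only through the stored values $\ell_n(\theta_s)$.

### 3.3 Algorithm

Fix a tolerance $\delta\in(0,1/10]$, a schedule $M\le n_0<\dots<n_K=N$ with $K\ge1$, and a constant $B\ge1$. Put $\eta=\delta/K$ and, for a large enough $C$,

$$S=\Big\lceil C\Big(\frac M\eta+\frac M{\delta^2}+B\Big)\log\frac1\eta\Big\rceil,\quad T=\big\lceil CM^2\log(NS(I+1))\big\rceil,\quad m=\Big\lceil\frac1\delta\log\frac{(M+2)T}\eta\Big\rceil .$$

**Algorithm 1 (Sequential envelope coreset).**

1. Draw $S$ particles from the small-data posterior $\mu_{n_0}$.
2. For $k=0,\dots,K-1$:
   - Set $w_k=\mathrm{Fit}(n_k,1)$ and $c_k=\max_s\{\ell_{n_k}(\theta_s)-w_k^Tg(\theta_s)\}$.
   - Read the next batch, and set $t_k=\log\big(\frac{4B}S\sum_s e^{\ell_{n_{k+1}}(\theta_s)-\ell_{n_k}(\theta_s)}\big)$.
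   - Let $h_k=\ell_{n_{k+1}}-w_k^Tg-c_k-t_k$.
   - Propose $\theta\sim\pi_{w_k}$ and accept it with probability $e^{h_k(\theta)}\mathbb 1\{h_k(\theta)\le0\}$. Repeat until $S$ points are accepted. These replace the particles.
3. Return $\hat w=\mathrm{Fit}(N,\lfloor(1-2\delta)S\rfloor)$ and the particles.

Set $A_0=\Theta$ and $A_{k+1}=\{h_k\le0\}$. The particles at stage $k$ are exact independent draws from $\mu_{n_k}(\cdot\mid A_k)$.

## 4 Theoretical analysis

We first bound the error and the cost for a general schedule. We then construct a short schedule, and finally verify all hypotheses for a class of likelihoods. Proofs are in Appendix A.

### 4.1 Accuracy and cost

The two assumptions have separate roles.

- **A1.** With probability at least $1-\delta$, $\ \mu_{n_{k+1}}(\theta^\star)\le B\,\mu_{n_k}(\theta^\star)$ for all $k<K$.
- **A2.** With probability at least $1-\delta$, for each $k<K$ some $v\in\mathcal W$ satisfies $\mu_{n_k}\{\mu_{n_k}>L\pi_v\}\le\eta/S$.

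A1 says that no batch is too informative. A2 asks only that some coreset posterior cover each intermediate posterior up to a factor $L$, which the algorithm need not know.

**Theorem 4.1.** *Under A1, Algorithm 1 halts with probability at least $1-7\delta$, and*

$$\mathbb E\,\mathrm{TV}\big(\pi(\cdot\mid A_K),\pi\big)\le10\delta .$$

*Moreover, for every $b\ge\log(2/\delta)$,*

$$\mathbb E\,\mathrm{KL}_b(\pi\|\pi_{\hat w})\le\mathbb E\min\{\mathrm{OPT},b\}+Cb\delta .\tag{4}$$

*A run that does not halt is charged the maximal errors $1$ and $b$. If step 3 uses only the first $M'$ points, $2\le M'\le M$, then (4) holds with $\mathrm{OPT}$ taken over those points.*

Since $\delta$ is free, any clipping level and any additive error can be reached. The particles approach the full posterior even when the best coreset has constant error. Theorem 4.1 does not use A2, so poor intermediate coresets affect only the running time.

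**Theorem 4.2.** *Under A1 and A2, with probability at least $1-14\delta$, Algorithm 1 halts after at most $32BLKS/\delta$ proposals.*

Each proposal costs one coreset draw and at most one pass over the data. Evaluating new batches at the particles costs $S$ further passes in total. The fits use at most $(K+1)Tm$ coreset draws, polynomially many arithmetic operations, and $K+1$ linear programs of the form (3).

### 4.2 A short schedule

A1 follows from a local comparison of two divergences, with no topology or testing condition on $\Theta$.

**Theorem 4.3.** *Let $\kappa\ge1$. Suppose that, with prior probability at least $1-\delta/4$, $\theta^\star$ satisfies*

$$D_2(P_{\theta^\star}\|P_\theta)\le\kappa D_{1/2}(P_{\theta^\star},P_\theta)\quad\text{whenever}\quad D_{1/2}(P_{\theta^\star},P_\theta)\le1/\kappa .\tag{5}$$

*Let $J=50(I+1)/\delta$, assume $n_0=\max\{M,\lceil\kappa J\rceil\}<N$, and set $n_{k+1}=\min\{N,\,n_k+\lfloor n_k/(\kappa J)\rfloor\}$. Then $K\le\lceil3\kappa J\log N\rceil$, and A1 holds with $B=22K/\delta$.*

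Condition (5) holds with $\kappa=4$ for Gaussian observations with fixed covariance, however the mean depends on $\theta$. It also holds for some $\kappa$ whenever likelihood ratios are uniformly bounded.

If $D_2(\mu_{n_k}\|\pi_v)\le\Gamma$, Markov's inequality gives the bound in A2 with $L=e^\Gamma S/\eta$. This yields the main result.

**Corollary 4.4.** *In the setting of Theorem 4.3, suppose that with probability at least $1-\delta$,*

$$\min_{w\in\mathcal W}D_2(\mu_{n_k}\|\pi_w)\le\Gamma\quad\text{for all }k<K .$$

*Then the conclusions of Theorem 4.1 hold. With probability at least $1-14\delta$, the numbers of coreset draws and of passes over the data are at most*

$$e^\Gamma\,\mathrm{poly}(M,\kappa,I,\log N,1/\delta).$$

The hypothesis is of the kind that existence proofs deliver. The subexponential condition used in [6] to bound the KL divergence also bounds $D_2$, since it controls the exponential moments of both signs of the log-likelihood error. A uniform error bound $\xi$, as considered in [1, Appendix A.2], gives $D_2\le2\xi$.

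### 4.3 Smooth likelihoods with arbitrary priors

Suppose that $\log p(x\mid\theta)=\phi(x,\psi(\theta))$. Here $\psi$ is any measurable map into an open convex set $\Xi\subset\mathbb R^D$, and $e^{\phi(\cdot,\xi)}$ is the density of a law $Q_\xi$ for each $\xi\in\Xi$. For $\Lambda\ge1$, call the likelihood *$\Lambda$-regular* if:

- $\Xi$ has diameter at most $\Lambda$;
- the first three derivatives of $\phi(x,\cdot)$ have operator norm at most $\Lambda$;
- $D_{1/2}(Q_\xi,Q_{\xi'})\ge\|\xi-\xi'\|^2/\Lambda$ for all $\xi,\xi'\in\Xi$.

Examples are logistic and Student-$t$ regression with bounded coefficients and bounded, nondegenerate covariates. The algorithm is not told $\psi$.

**Theorem 4.5.** *There is $M_0=\mathrm{poly}(D,\Lambda,\log N,1/\delta)$ such that the following holds for every $\Lambda$-regular likelihood, every prior, and $M_0\le M<N$. Corollary 4.4 applies with*

$$\kappa=3\Lambda^3,\qquad I=1+D\log(3N\Lambda^2),\qquad\Gamma=\delta,\qquad n_0=M .$$

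*When step 3 uses all $M$ points, $\mathbb E\,\mathrm{TV}(\pi,\pi_{\hat w})^2\le C\delta\log(1/\delta)$.*

The prior may be discrete, spike-and-slab, or supported on a singular variety, and the posterior may have any number of modes. By the last sentence of Theorem 4.1, the algorithm also finds near-optimal weights for coresets much smaller than $M_0$.

## 5 Hard examples

### 5.1 Quasi-Newton refinement can stall

Let $\theta$ be uniform on $\{\pm1\}$, and let $x\in\{\pm1\}$ equal $\theta$ with probability $(1+\sigma)/2$. For $\sigma\le1/2$ this likelihood is $\Lambda$-regular with a universal $\Lambda$, so Theorem 4.5 applies.

**Proposition 5.1.** *Let $\sigma=N^{-1/4}$, $M\to\infty$ and $M=o(\sqrt N)$. With probability tending to one, an exact coreset exists at every data size. Yet if Algorithm 1 of [1] makes at most $e^{N^{1/4}}$ draws, then for any step sizes and regularization, its output is at total variation distance $1-o(1)$ from $\pi$ with probability tending to $1/2$.*

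This is consistent with the convergence theorem of [1], because the covariances here are exponentially small.

### 5.2 Lower bounds for all algorithms

Corollary 4.4 needs coresets at intermediate data sizes, and it averages over $\theta^\star$. Neither requirement can simply be removed.

**Theorem 5.2.** *Fix $\delta$ and let $M\to\infty$, $N=M^4$. There are a likelihood satisfying (5) with $\kappa=4$, and two priors with $I\le M$, with the following property. Consider any algorithm that is given the first $M^2$ observations outright and evaluates the remaining potentials at no more than $e^{M/400}$ parameter values.*

1. *Under the first prior, $\mathrm{OPT}\le e^{-cM}$ with probability tending to one, but $\mathbb E\,\mathrm{TV}(\pi,\pi_{\hat w})\to1$.*
2. *Under the second prior, A1 and A2 hold conditionally on every value of $\theta^\star$, with $n_0=M^2$, $K\le M^2$, $B=8K/\delta$ and $L=2$. Nevertheless $\max_\theta\mathbb E[\mathrm{TV}(\pi,\pi_{\hat w})\mid\theta^\star=\theta]\to1$.*

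## 6 Conclusion

For data drawn from the model, and under a local moment condition, the existence of uniformly subsampled coresets along the data stream implies that globally near-optimal weights can be computed. Only the two operations used by existing coreset methods are needed.

The result has limits. It concerns the clipped forward KL divergence, not the reverse divergence optimized in [1]. It counts coreset draws without bounding the cost of each. The polynomials are large, and we have not tested the algorithm numerically. Theorem 5.2 shows that a guarantee for a fixed parameter, or for misspecified data, will need further structure.

## A Proofs

For probability densities $\mu,q$ and $t\ge0$, we repeatedly use

$$\mu\{\log(\mu/q)\le-t\}\le e^{-t},\qquad\text{and hence}\qquad\int(\log(\mu/q))_+\,d\mu\le\mathrm{KL}(\mu\|q)+1 .\tag{6}$$

### A.1 The subroutine

Let $\mathcal V=\{0,e_1,\dots,e_M\}\subset\mathcal W$, where the $e_i$ are the coordinate vectors.

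**Lemma A.1.** *Fix the data, the particles and $v\in\mathcal W$. Suppose that $\max_{\mathcal V}F-\inf_{\mathcal W}F\le\Delta$ with $\Delta\ge1$, and that $T\ge2M(M+1)\log(3\Delta NM^2/\delta)$. Then, with probability at least $1-\eta$, the output $w$ of $\mathrm{Fit}$ satisfies $F(w)\le F(v)+2\delta$.*

*Proof.* Fix $u\in\mathcal W$. At a productive step, given the past, $\exp\{\sum_j(u-z_t)^Tg(\vartheta_j)\}$ has mean $(Z(u)/Z(z_t))^m$. By Markov's inequality, except with probability $e^{-m\delta}$,

$$\frac1m\sum_j(u-z_t)^Tg(\vartheta_j)\le\log Z(u)-\log Z(z_t)+\delta .$$

Adding the subgradient inequality for $\Psi$ gives

$$F(z_t)-F(u)\le a_t^T(z_t-u)+\delta .\tag{7}$$

By the choice of $m$, with probability at least $1-\eta$ this holds at all productive steps for all $u\in\mathcal V\cup\{v\}$. Assume that it does.

The first step is productive, so $\varphi(u)=\min_ta_t^T(z_t-u)$ is well defined and concave. By (7), $\varphi\ge-\Delta-\delta$ on $\operatorname{conv}\mathcal V$.

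Suppose that $\varphi(u_0)>\delta$ for some $u_0\in\mathcal W$. Then no $a_t$ vanishes. With $s=\delta/(3\Delta)$, concavity gives $\varphi\ge0$ on $(1-s)u_0+s\operatorname{conv}\mathcal V\subset\mathcal W$. This simplex survives every cut, and its volume is at least $(s/M)^M$. The initial ball has volume at most $(N\sqrt M)^M$, and each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2M+2)}$. This contradicts the bound on $T$.

Thus $\max_{\mathcal W}\varphi\le\delta$. By the minimax theorem, the value of (3) is at most $\delta$. Convexity and (7) now give $F(w)\le\sum_tp_tF(z_t)\le F(v)+2\delta$. ∎

Write $\mu^k=\mu_{n_k}$ and $\nu_k=\mu^k(\cdot\mid A_k)$. Let $\hat\nu_k$ be the empirical law of the stage-$k$ particles, and let $F_k$ be the objective (2) at that stage. Let $\mathcal F_k$ be generated by $x_1,\dots,x_{n_k}$ and by everything the algorithm does before it starts drawing those particles. We use two facts.

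- **(F1)** Given $\mathcal F_k$ and all the data, the stage-$k$ particles are i.i.d. from $\nu_k$.
- **(F2)** Given $\mathcal F_k$, the law of $\theta^\star$ is $\mu^k$. This remains true if we also condition on the stage-$k$ particles and fit.

Fact (F2) holds because everything conditioned on is a function of the first $n_k$ observations and independent randomness.

The sets $\{\ell_{n_k}-w^Tg>c\}$, for $w\in\mathbb R^M$ and $c\in\mathbb R$, form a class $\mathcal H_k$. They are the positivity sets of a fixed function plus a linear space of dimension at most $M+1$, so the VC dimension is at most $M+1$.

For a class of VC dimension $V$, the following hold with probability $1-\beta$ [19]. A sample of size $C\eta^{-1}(V\log(1/\eta)+\log(1/\beta))$ meets every set of measure above $\eta$. A sample of size $C\delta^{-2}(V+\log(1/\beta))$ estimates every measure to within $\delta$. So by (F1) and the choice of $S$, with conditional probability at least $1-\eta$, every $H\in\mathcal H_k$ satisfies

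$$|\hat\nu_k(H)-\nu_k(H)|\le\delta,\qquad\hat\nu_k(H)=0\implies\nu_k(H)\le\eta .\tag{8}$$

Put $\lambda=\log(2/\delta)$.

**Lemma A.2.** *Fix $k\le K$, and let $v\in\mathcal W$ depend only on the data. Outside an event of probability $3\eta$, if $\mu^k(A_k)\ge1/2$ then:*

1. *(8) holds;*
2. *for every $w\in\mathcal W$, at least $(1-2\delta)S$ particles have $\log(\mu^k/\pi_w)>-\lambda$;*
3. *the output $w$ of the stage-$k$ fit satisfies $F_k(w)\le F_k(v)+2\delta$.*

*Proof.* When $\mu^k(A_k)\ge1/2$ we have $\nu_k\le2\mu^k$. By (6), the set $\{\log(\mu^k/\pi_w)\le-\lambda\}$ then has $\nu_k$-measure at most $\delta$. Its complement lies in $\mathcal H_k$, so (8) implies the second claim. In particular $\inf F_k\ge-\lambda$.

For $u\in\mathcal V$, the distribution $\pi_u$ is either the prior or the posterior given one of the first $M$ observations. The chain rule for mutual information gives $\mathbb E\,\mathrm{KL}(\mu^k\|\pi_u)\le I$. By (6) and (F1),

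$$\mathbb E\Big[\mathbb 1\{\mu^k(A_k)\ge1/2\}\max_{u\in\mathcal V}F_k(u)_+\Big]\le2S(M+1)(I+1).$$

Outside a further event of probability $\eta$, Lemma A.1 therefore applies with $\Delta=2S(M+1)(I+1)/\eta+\lambda$. Our $T$ is large enough because $M$ and $1/\eta$ are at most $S$. The lemma itself fails with probability at most $\eta$. ∎

### A.2 Proof of Theorem 4.1

*Roadmap.*

1. We define decreasing sets $U_k$ that contain $\theta^\star$ with high probability.
2. We show that $U_k$ keeps most of the posterior mass and lies in $A_k$.
3. We compare the final fit with the optimal weights.

*Proof.* Let $E_k=\{\ell_{n_k}\le w_k^Tg+c_k\}$ and $\rho_k=\mu^{k+1}/\mu^k$. If $\mu^k(A_k)=0$, the run never ends. In that case set $A_j=\emptyset$ for $j>k$ and $E_j=\Theta$ for $j\ge k$.

**Step 1.** Define $U_0=\Theta$ and

$$U_{k+1}=U_k\setminus\big((A_k\setminus E_k)\cup\{\rho_k>B\}\big).$$

When the stage-$k$ particles exist, $E_k^c$ belongs to $\mathcal H_k$ and contains none of them. Also $\mu^k(A_k\setminus E_k)\le\nu_k(E_k^c)$. By (F2) and (8),

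$$\Pr(\theta^\star\in A_k\setminus E_k)=\mathbb E\,\mu^k(A_k\setminus E_k)\le2\eta .$$

Summing over $k$ and using A1 gives

$$\mathbb E\,\pi(U_K^c)=\Pr(\theta^\star\notin U_K)\le3\delta .\tag{9}$$

**Step 2.** The set $U_k$ is determined by $\mathcal F_k$, so (F2) gives $\mu^k(U_k^c)\le\Pr(\theta^\star\notin U_K\mid\mathcal F_k)$. The right side is a martingale in $k$. By Doob's inequality and (9), with probability at least $1-6\delta$,

$$\mu^k(U_k)\ge1/2\quad\text{for all }k\le K .\tag{10}$$

Let $\hat\rho_k=\int\rho_k\,d\hat\nu_k$ and $q_k=\mu^{k+1}(A_k\cap\{\rho_k\le B\})$. The number $q_k$ is determined by $\mathcal F_k$ and the data. The function $\rho_k\mathbb 1\{\rho_k\le B\}$ takes values in $[0,B]$ and has $\nu_k$-mean at least $q_k$. By (F1) and the Chernoff bound,

$$\Pr(q_k\ge1/2,\ \hat\rho_k<1/4)\le e^{-S/(16B)}\le\eta .$$

Let $\mathcal E$ be the event that (10) holds and none of these $K$ exceptions occurs. Then $\Pr(\mathcal E)\ge1-7\delta$.

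On $\mathcal E$ we claim that $U_k\subseteq A_k$ for all $k$. This is clear for $k=0$. If it holds for $k$, then $U_{k+1}\subseteq A_k\cap E_k\cap\{\rho_k\le B\}$. Hence $q_k\ge1/2$ by (10), and so $\hat\rho_k\ge1/4$. The definition of $t_k$ gives

$$e^{h_k}=e^{\ell_{n_k}-w_k^Tg-c_k}\cdot\frac{\rho_k}{4B\hat\rho_k}.\tag{11}$$

Both factors are at most one on $U_{k+1}$, which proves the claim.

Thus on $\mathcal E$ every $\mu^k(A_k)$ is at least $1/2$, and the algorithm halts almost surely. The total variation distance in the theorem equals $a=\pi(A_K^c)$. By (9), $\mathbb Ea\le3\delta+7\delta=10\delta$.

**Step 3.** Let $v$ attain $\mathrm{OPT}$; it exists by lower semicontinuity. Put $y_w=(\log(\pi/\pi_w)+\lambda)_+$. Let $\mathcal D$ be the event that $a\le1/2$ and that the conclusions of Lemma A.2 hold at stage $K$. Then $\Pr(\mathcal D^c)\le10\delta$.

On $\mathcal D$, for every $w$, the number $F_K(w)+\lambda$ is the average of the $r$ largest values of $y_w$ at the particles, where $r\ge(1-3\delta)S$. Since $y_w\ge0$,

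$$\int y_{\hat w}\,d\hat\nu_K\le F_K(\hat w)+\lambda\le F_K(v)+\lambda+2\delta\le\frac{\int y_v\,d\hat\nu_K}{1-3\delta}+2\delta .$$

For $t\ge0$, the set $\{y_{\hat w}>t\}$ lies in $\mathcal H_K$. Its $\pi$-measure therefore exceeds its $\hat\nu_K$-measure by at most $a+\delta$. Integrating over $0\le t\le b+\lambda$ gives

$$\mathrm{KL}_b(\pi\|\pi_{\hat w})+\lambda\le\int y_{\hat w}\,d\hat\nu_K+(a+\delta)(b+\lambda).$$

Off $\mathcal D$, the left side is at most $b+\lambda\le2b$. So in all cases

$$\mathrm{KL}_b(\pi\|\pi_{\hat w})+\lambda\le\mathbb 1\{a\le1/2\}\frac{\int y_v\,d\hat\nu_K}{1-3\delta}+2\delta+2b\,(a+\delta+\mathbb 1_{\mathcal D^c}).$$

By (6), $\int y_v\,d\pi\le\mathrm{OPT}+\lambda+e^{-\lambda}$. Also $\nu_K\le(1+2a)\pi$ when $a\le1/2$. On $\{\mathrm{OPT}\le b\}$, fact (F1) therefore yields

$$\mathbb E\big[\mathrm{KL}_b(\pi\|\pi_{\hat w})\mid\mathcal F_K\big]\le\mathrm{OPT}+Cb\big(a+\delta+\Pr(\mathcal D^c\mid\mathcal F_K)\big).$$

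On $\{\mathrm{OPT}>b\}$ we use $\mathrm{KL}_b\le b$. Taking expectations proves (4). Both lemmas and this step are unchanged when $g$ is cut to its first $M'$ coordinates. ∎

### A.3 Proof of Theorem 4.2

Fix $k<K$. Let $v$ be as in A2 when such a vector exists, and $v=0$ otherwise. If it exists and $\mu^k(A_k)\ge1/2$, then by (F1) some particle lies in $\{\mu^k>L\pi_v\}$ with conditional probability at most $2\eta$. When none does, $F_k(v)\le\log L$. Define

$$\mathcal D_k=\big\{\mu^k(A_k)\ge\tfrac12,\quad\mu^{k+1}(A_{k+1})\ge\tfrac12,\quad F_k(w_k)\le\log(2L)\big\}.$$

By the bound on $\Pr(\mathcal E)$, A2, the preceding remark and Lemma A.2, all the $\mathcal D_k$ hold except with probability $7\delta+\delta+2\delta+3\delta=13\delta$.

Since $Z(w_k)e^{c_k}=Z_{n_k}e^{F_k(w_k)}$, identity (11) shows that the acceptance probability is

$$\int_{A_{k+1}}e^{h_k}\,d\pi_{w_k}=\frac{\mu^{k+1}(A_{k+1})}{4B\hat\rho_k\,e^{F_k(w_k)}}.$$

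On $\mathcal D_k$ this is at least $1/(16BL\hat\rho_k)$. The event $\mathcal D_k$ is determined before the proposals are drawn. Moreover $\mathbb E[\mathbb 1_{\mathcal D_k}\hat\rho_k]\le2$, by (F1) and $\int\rho_k\,d\mu^k=1$.

So the number $P_k$ of proposals in iteration $k$ satisfies $\mathbb E[\mathbb 1_{\mathcal D_k}P_k]\le32BLS$. Summing over $k$ and applying Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 4.3

*Roadmap.* We show that half the posterior mass stays close to $\theta^\star$ in $D_{1/2}$, using a square-root likelihood argument in the manner of [20]. Condition (5) then controls each batch.

*Proof.* Each step but the last multiplies $n_k$ by at least $1+1/(2\kappa J)$. This gives the bound on $K$.

Given $\theta^\star$, the sequence $1/\mu_n(\theta^\star)=\int e^{\ell_n-\ell_n(\theta^\star)}d\pi_0$ is a martingale. So $(\log\mu_n(\theta^\star))_+$ is a submartingale, and its mean is at most $I+1$ by (6). Doob's inequality gives

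$$\Pr\Big(\max_{n\le N}\log\mu_n(\theta^\star)>R\Big)\le\frac{I+1}R .\tag{12}$$

Take $R=20(I+1)/\delta$. The mass $\mu_n\{\mu_n>e^R\}$ is at most the conditional probability of the event in (12) given $x_1,\dots,x_n$, and that conditional probability is a martingale. Hence, except with probability $\delta/20+\delta/5=\delta/4$,

$$\mu_n(\theta^\star)\le e^R\quad\text{and}\quad\mu_n\{\mu_n>e^R\}\le1/4\qquad\text{for all }n\le N .$$

Write $d(\theta)=D_{1/2}(P_{\theta^\star},P_\theta)$. Given $\theta^\star$,

$$Y_n=\int e^{(\ell_n-\ell_n(\theta^\star)+nd)/2}\,d\pi_0$$

is a martingale of mean one. It stays below $4/\delta$ except with probability $\delta/4$. On these events, bounding $\mu_n$ by $e^{R/2}\sqrt{\mu_n}$ gives

$$\mu_n\{d>J/n,\ \mu_n\le e^R\}\le e^{R-J/2}\,Y_n\le\frac4\delta e^{-5/\delta}\le\frac14 .$$

Let $G_k=\{d\le J/n_k\}$. We have shown that, except with probability $3\delta/4$, condition (5) holds and $\mu^k(G_k)\ge1/2$ for every $k$.

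Fix $k$, and condition on $\theta^\star$ and the first $n_k$ observations. Suppose that (5) holds and $\mu^k(G_k)\ge1/2$. With products taken over the next batch, Jensen's inequality gives

$$\rho_k(\theta^\star)=\Big(\int\prod_i\frac{p(x_i\mid\theta)}{p(x_i\mid\theta^\star)}\,d\mu^k\Big)^{-1}\le2\int\prod_i\frac{p(x_i\mid\theta^\star)}{p(x_i\mid\theta)}\,d\mu^k(\theta\mid G_k).$$

On $G_k$ we have $d\le1/\kappa$. By (5), the right side has conditional mean at most $2\exp\{(n_{k+1}-n_k)\kappa J/n_k\}\le2e$. Markov's inequality and a union bound add a failure probability of $2eK/B\le\delta/4$. ∎

### A.5 Proof of Theorem 4.5

**Information.** The set $\Xi$ has a $1/(N\Lambda)$-net of size at most $(3N\Lambda^2)^D$. Let $\bar Q$ be the uniform mixture of the $N$-fold product laws over this net. The gradient bound gives $\mathrm{KL}(Q_\xi^N\|\bar Q)\le1+D\log(3N\Lambda^2)$ for every $\xi$. This bounds the mutual information under any prior.

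**Condition (5).** Put $\xi^\star=\psi(\theta^\star)$ and $u=\psi(\theta)-\xi^\star$, and let $d$ be as above. The log-likelihood ratio is bounded by $z=\Lambda\|u\|$, and $z^2\le\Lambda^3d$. If $d\le1/\kappa$, then $z\le1$ and $D_2\le(e^z-1)^2\le3\Lambda^3d$.

**Concentration.** Set

$$J'=\frac{4(I+1)}\delta+2\Lambda^3\log\frac{8N}\delta,\qquad\gamma=\frac\delta{8\Lambda^4J'},\qquad M_0=\frac{C\Lambda^2D}{\gamma^2}\log\frac{ND\Lambda}\gamma .$$

Then $M_0\ge\kappa J$, so $n_0=M$.

Given $\theta^\star$, the scores $s_i=\nabla\phi(x_i,\xi^\star)$ are centred. Their covariance $\Sigma$ satisfies $D_{1/2}(Q_{\xi^\star},Q_{\xi^\star+u})=u^T\Sigma u/4+o(\|u\|^2)$, so its eigenvalues are at least $4/\Lambda$. Let $\bar s_n$ be the mean of the first $n$ scores, and let $\hat\Sigma$ be the empirical covariance of the first $M$.

Each of the following holds, simultaneously for $M\le n\le N$, except with probability $\delta/4$.

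1. $\log\mu_n(\theta^\star)\le4(I+1)/\delta$.
2. $n\|\bar s_n\|^2\le2\Lambda^2\log(8N/\delta)$, and hence $\|\bar s_n\|\le\gamma$.
3. $\sup_\xi\big\|\frac1n\sum_{i\le n}\nabla^2\phi(x_i,\xi)-\mathbb E[\nabla^2\phi(x_1,\xi)\mid\theta^\star]\big\|\le\gamma$.
4. $\big\|\frac1M\sum_{i\le M}s_is_i^T-\Sigma\big\|\le1/\Lambda$.

The first is (12), and the second is the vector Hoeffding inequality [21]. The last two follow from the matrix Hoeffding inequality [22]. For the third, apply it on a $\gamma/(4\Lambda)$-net of $\Xi$ and use the bound on third derivatives. Assume all four. Then the eigenvalues of $\hat\Sigma$ are at least $2/\Lambda$.

**Posterior tails.** Expand the centred log-likelihood to second order, and use $\mathrm{KL}(P_{\theta^\star}\|P_\theta)\ge d\ge\|u\|^2/\Lambda$. This gives

$$\ell_n(\theta)-\ell_n(\theta^\star)\le-nd+n\|\bar s_n\|\|u\|+\tfrac12\gamma n\|u\|^2\le-\tfrac12nd+\Lambda n\|\bar s_n\|^2 .$$

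With items 1 and 2, it follows that $\int e^{nd/2}\,d\mu_n\le e^{J'}$.

**Weights.** Take the calibration weights [23]

$$v_i=\frac nM\Big(1+(s_i-\bar s_M)^T\hat\Sigma^{-1}(\bar s_n-\bar s_M)\Big).$$

They satisfy $\sum_iv_is_i=n\bar s_n$ and $|Mv_i/n-1|\le2\Lambda^2\gamma\le1$, so $v\in\mathcal W$.

Let $y$ be $v^Tg-\ell_n$ minus its value at $\theta^\star$. As a function of $\xi$, it has zero gradient at $\xi^\star$. By item 3, its Hessian has norm at most $n(2\gamma+2\Lambda^3\gamma)\le4\Lambda^3\gamma n$. Therefore $|y|\le2\Lambda^4\gamma\,nd$. Jensen's inequality gives

$$D_2(\mu_n\|\pi_v)=\log\int e^y\,d\mu_n+\log\int e^{-y}\,d\mu_n\le8\Lambda^4\gamma J'=\delta .$$

So Corollary 4.4 applies with $\Gamma=\delta$. The case $n=N$ shows that $\mathrm{OPT}\le\delta$ with probability at least $1-\delta$. The total variation bound follows from (1) and (4) with $b=\log(2/\delta)$. ∎

### A.6 Proof of Proposition 5.1

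Once both symbols occur in the subsample, weighting one copy of each by its count gives an exact coreset at every data size.

Since $\sigma\sqrt N\to\infty$, we have $\pi(\{\theta^\star\})\to1$ in probability. Since $\sigma\sqrt M\to0$, the sum $\theta^\star\sum_{i\le M}x_i$ is negative with probability tending to $1/2$, and zero with probability tending to zero.

When this sum is nonzero, the initial weights $N/M$ give log-odds of absolute value at least $2\sigma N/M\ge2N^{1/4}$, for large $N$. With probability tending to one, $e^{N^{1/4}}$ draws from that coreset posterior all coincide. Every centred potential in the algorithm of [1] is then zero, and so is every step. The algorithm returns its initial weights. These concentrate on $-\theta^\star$ exactly when the sum is negative. ∎

### A.7 Proof of Theorem 5.2

The construction hides one parameter among exponentially many, in the spirit of [24].

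Let $Q=\lfloor e^{M/200}\rfloor$, $\Theta=\{0,\dots,Q\}$ and $\sigma=1/M$. Take $P_0=\mathcal N(0,\mathrm{Id}_Q)$ and $P_j=\mathcal N(\sigma e_j,\mathrm{Id}_Q)$. Relative to $P_0$, the potentials are $f_i(0)=0$ and $f_i(j)=\sigma x_{ij}-\sigma^2/2$.

The first prior is uniform on $\{1,\dots,Q\}$. The second gives mass $Q^{-2}$ to each of these points and the remaining mass to $0$. Then $D_2=4D_{1/2}$, and the mutual information is at most $\log(Q+1)\le M$.

**Typical data.** Fix $\theta^\star\ne0$. Call the other nonzero parameters *decoys*, and put $u_i=\mathbb 1\{x_{i\theta^\star}>0\}$ for $i\le M$. With probability tending to one:

- $\ell_N(\theta^\star)\ge M^2/4$ and $\max_n\ell_n(\theta^\star)\le M^2$, since $\ell_n(\theta^\star)$ is a Gaussian random walk with final mean $M^2/2$ and variance $M^2$.
- The sum of $e^{\ell_n(j)}$ over the decoys is at most $Q^{3/2}$ for all $n$, since it is a martingale of mean below $Q$.
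- $0.36\le u^Tg(\theta^\star)\le1$, by the law of large numbers.
- $|u^Tg(j)|\le0.12$ for every decoy, by a Gaussian union bound.

In particular, under both priors $\pi$ gives mass $1-e^{-cM^2}$ or more to $\theta^\star$.

**Hardness.** Let $\theta^\star$ be uniform on $\{1,\dots,Q\}$, and let the algorithm evaluate at most $q=e^{M/400}$ parameter values. Append one draw from $\pi_{\hat w}$. Let $\mathcal T$ be the event that $\theta^\star$ is among these values.

Until $\theta^\star$ is first evaluated, the run does not depend on $x_{i\theta^\star}$ for $i>M^2$. So $\Pr(\mathcal T)$ is unchanged if those entries are given mean zero. If all entries had mean zero, $\mathcal T$ would have probability at most $(q+1)/Q$. The density ratio between the last two experiments has second moment $e^{M^2\sigma^2}=e$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,\pi_{\hat w}(\{\theta^\star\})\le\Pr(\mathcal T)\le\sqrt{e(q+1)/Q}\to0 .$$

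This proves both failure claims.

**First prior.** Take $w=Mu$. Then $\pi_w$ gives the decoys total mass at most $Qe^{-0.24M}$, and gives each of them mass at least $e^{-2M}/Q$. Since $\pi$ gives the decoys mass at most $e^{-cM^2}$, we obtain $\mathrm{KL}(\pi\|\pi_w)\le e^{-cM}$.

**Second prior.** Use batches of size $M^2$. For every pair of parameters, $D_2\le2\sigma^2$. The Jensen bound of Section A.4, with $G_k=\Theta$ and no factor of two, gives $\mathbb E[\rho_k(\theta^\star)\mid\theta^\star]\le e^2$. So A1 holds with $B=8K/\delta$.

On the typical event, $\mu_n$ gives the decoys mass at most $2Q^{-1/2}$ for every $n$. Let $z=\ell_n(\theta^\star)$.

If $z<0$, take $v=0$. Both $\mu_n$ and $\pi_v$ then give mass $1-O(Q^{-1/2})$ to the point $0$. The same choice works for $\theta^\star=0$, by the same martingale bound.

If $z\ge0$, take $v=zu/u^Tg(\theta^\star)\in\mathcal W$. Then $\pi_v$ and $\mu_n$ have the same conditional law on $\{0,\theta^\star\}$. The decoys have $\pi_v$-mass at most

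$$\frac{e^{z/3}/Q}{\max\{1/2,\ e^z/Q^2\}}\le2Q^{-1/3}.$$

In all cases $\mu_n\{\mu_n>2\pi_v\}\le2\,\mathrm{TV}(\mu_n,\pi_v)=O(Q^{-1/3})$. Since $S/\eta$ is polynomial in $M$, A2 holds with $L=2$ for large $M$. ∎
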